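# A Horizon Theory of Partial Length Generalization in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How far past its training length is a transformer forced to stay correct? Trained models often extrapolate for a while and then fail, whereas most existing guarantees cover all lengths at once and need bounded attention scores or bounded precision. We study the *horizon* of a model class: the largest length up to which two models must stay close if they are $\delta$-close up to length $N$. We determine it for one-layer transformers with arbitrary attention scores. Write $K=\min\{N,\ln(1/\delta)\}$.

We prove an **exact law** for $H$ heads: the worst-case growth of the error equals that of a polynomial of degree $2H$. With any number of heads, the horizon obeys a **quadratic law** $\Theta(NK)$ on an infinite vocabulary and a **cubic law** $\Theta(NK^2)$ on a fixed finite one. An **analytic readout** changes the finite-vocabulary exponent of $K$ to $\frac4\pi\arccos\frac1\lambda$, where $\lambda$ measures its domain of analyticity. Hence an exact fit guarantees lengths up to nearly $N^3$ with a GELU feed-forward block, but not even $2N$ with a ReLU block. A second attention layer, or training on consecutive rotary positions, can remove the guarantee entirely.

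## 1 Introduction

Length generalization is the ability of a model trained on short inputs to handle longer ones. In experiments it is usually partial. Accuracy degrades with length (Anil et al., 2022), and a well-tuned model for addition reaches about 2.5 times its training length (Zhou et al., 2024). Theory has mostly asked which training length secures *every* test length (Huang et al., 2025; Chen et al., 2025; Izzo et al., 2025). The answers depend on the precision or the size of the weights, and in general they are uncomputable (Yang et al., 2026). Chen et al. (2025) left open how to treat the weaker, partial notion. **We ask how far correctness must extend, given only the training length and the training error, when attention may be arbitrarily sharp.**

**An example.** Suppose a head gives weight $1$ and value $0$ to its query, and weight $w$ and value $1$ to each of $t$ context tokens. Its output is $tw/(1+tw)$. With $w=\delta/N$, it is within $\delta$ of zero during training and becomes visible near length $N/\delta$. Two heads can cancel to first order:
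$$
\frac{2tw}{1+tw}-\frac{2tw}{1+2tw}=\frac{2(tw)^2}{(1+tw)(1+2tw)} .
$$
This discrepancy can hide during training and appear already near $N/\sqrt\delta$. More heads bring the failure closer. The horizon is the limit of this process.

| Model | Finite vocabulary | Infinite vocabulary |
|---|---|---|
| Attention, fixed $H\le N/2$ | $\Theta(N\delta^{-1/(2H)})$ | $\Theta(N\delta^{-1/(2H)})$ |
| Attention, any number of heads | $\Theta(NK^2)$ | $\Theta(NK)$ |
| With a GELU block | exponent $2$ | exponent $1$ |
| With a $\lambda$-analytic readout | exponent $\frac4\pi\arccos\frac1\lambda$ | at least half of that |
| With a ReLU block | $\Theta(N)$ | $\Theta(N)$ |

*Table 1: Horizons. "Exponent $\eta$" means $NK^\eta$ up to arbitrarily small powers of $K$ (§4).*

**Contributions.**

1. **A definition.** The horizon formalizes partial length generalization without reference to a training algorithm.
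2. **Matching bounds.** Theorems 1–4 and Corollary 1 establish Table 1. On a finite vocabulary, we determine the horizon of an attention layer jointly in $N$, $\delta$ and $H$.
3. **The boundary.** Proposition 1 shows that neither the restriction on depth nor the one on positions can be dropped.

**Organization.** §2 reviews earlier work. §3 and §4 define the models and the horizon. §5 gives the laws, §6 the counterexamples, and §7 the limitations. Appendix A completes the proofs.

## 2 Related Work

**Guarantees for all lengths.** Huang et al. (2025) prove that an idealized learner generalizes once the training length is large enough. Chen et al. (2025) bound that length for automata and restricted C-RASP programs. Yang et al. (2026) show that it is exponential at fixed precision and has no computable bound for two layers in general. Henry et al. (2026) add sample bounds at fixed precision. Izzo et al. (2025) show that closeness on short inputs implies closeness everywhere for one-layer and certain two-layer models, with a training length depending on the parameters. *Testing rates for rotary transformers* (2027) treats any fixed depth under bounded scores.

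**Positions and structure.** Removing positional encodings (Kazemnejad et al., 2023) or randomizing positions (Ruoss et al., 2023) often helps in practice. Golowich et al. (2025) prove transfer to longer inputs under sparse dependencies. Ahuja and Mansouri (2024) prove it for structured architectures given sufficiently diverse data.

**Recovering attention.** Kim and Kim (2026) recover $H$ heads from exact queries on real-valued sequences of length at most $2H+1$. Counting the query token, this is the threshold in Theorem 1. Their bound under noise has a model-dependent constant. Ours is uniform over models and is optimal.

**Choice models.** An average of softmax heads is a random utility model. Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict choices among $n$ items. This is the scale of approximate inclusion–exclusion (Linial and Nisan, 1990). The noiseless case of Theorem 2 is the attention counterpart of their result.

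**Borrowed tools.** We use the symmetrization of Minsky and Papert (1969) and the nodes of Špalek's (2008) dual polynomial for OR. The three-lines argument is classical in analytic continuation (Trefethen, 2020). Our use of it follows work on bounded power series (Borwein et al., 1999) and population recovery (Polyanskiy et al., 2017; De et al., 2020). Evaluating a sampling procedure at complex probabilities appears in Nacu and Peres (2005).

**Positioning.** Table 2 compares the closest transformer results. Several cover deeper models than ours. To our knowledge, none gives a sharp guaranteed range that is uniform over attention scores, or separates activations by that range.

| Work | Depends on | Conclusion |
|---|---|---|
| Izzo et al. | weight-dependent quantities | all lengths |
| Yang et al. | fixed precision, model size | all lengths |
| *Testing rates* | a score bound | all lengths |
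| Kim and Kim | conditioning, under noise | parameter recovery |
| This paper | bounded values, arbitrary scores | sharp horizon |

*Table 2: The closest guarantees.*

## 3 Setup

We read the model at a fixed query token $*$. The guarantees apply to each query separately. An input of length $m\ge0$ is a context $z=(z_1,\dots,z_m)$ over a nonempty vocabulary $\mathcal Z$. A *head* computes
$$
A(z)=\frac{v(*)+\sum_j w(z_j)v(z_j)}{1+\sum_j w(z_j)}. \tag{1}
$$
Here $v$ is real-valued, and $w>0$ is the exponential of a token's score minus the query's own score. An *attention layer* is a finite sum of heads, and its norm is $\sum_h\sup|v_h|$. Biases and the query's residual stream are constants, which we absorb into the values.

Our scope is as follows.

- **(S1)** There is one attention layer with exact softmax. The scores are arbitrary.
- **(S2)** Attention layers have norm at most $1$.
- **(S3)** A token keeps its weight and value when other tokens are deleted.

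Assumption (S3) holds without positional encoding. It also holds for any length-independent encoding if a token is a pair (letter, position index) and short inputs retain the indices of long ones, in the spirit of randomized positions. In our counterexamples, $*$ is a marker that occurs once, like an end-of-input token.

**Model classes.** Let $\mathcal A_H$ be the layers of norm at most $1$ with at most $H$ heads, and let $\mathcal A_\infty$ be their union. For $\lambda>1$ put
$$
E_\lambda=\{u\in\mathbb C:|1+u|+|1-u|\le2\lambda\},\qquad \gamma_\lambda=\tfrac2\pi\arccos\tfrac1\lambda .
$$
A *$\lambda$-analytic readout* is a function $\sigma$ that is holomorphic near $E_\lambda^d$, bounded by $1$ on $E_\lambda^d$, and real on $[-1,1]^d$. The class $\mathcal B_{\lambda,d}$ consists of finite sums
$$
\sum_i\alpha_i\,\sigma_i(f_{i1},\dots,f_{id}),\qquad \sum_i|\alpha_i|\le1,\quad f_{ik}\in\mathcal A_\infty,
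$$
with such readouts $\sigma_i$. After scaling, every real-analytic function on the cube is a readout for some $\lambda>1$. This covers deep MLPs with analytic activations, regularized layer normalization, and output softmax.

For a single activation $\sigma$, let $\mathcal M(\sigma)$ consist of the sums $\sum_i\alpha_i\sigma(f_i)$ under the same constraints.

## 4 The Horizon $L^*$

Fix a tolerance $0<\varepsilon\le1/32$. Let $N\ge1$ and $0\le\delta\le\varepsilon$, and write
$$
\Lambda=\ln(1/\delta)\in(3,\infty],\qquad K=\min\{N,\Lambda\}.
$$
Call $f$ and $g$ *$\delta$-close up to $N$* if $|f-g|\le\delta$ on all inputs of length at most $N$. The **horizon** of a class $\mathcal F$ is
$$
L^*(\mathcal F)=\sup\{L:\text{ all }f,g\in\mathcal F\text{ that are }\delta\text{-close up to }N\text{ are }\varepsilon\text{-close up to }L\}.
$$
Always $L^*\ge N$. If the target lies in $\mathcal F$, then every model in $\mathcal F$ that fits it to within $\delta$ is accurate up to $L^*$. Beyond $L^*$, two targets fit the same short data and differ by more than $\varepsilon$. Every learner then errs by more than $\varepsilon/2$ on one of them.

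A class has **exponent** $\eta$ if, for all $\eta_-<\eta<\eta_+$ and all sufficiently small $\varepsilon$,
$$
cNK^{\eta_-}\le L^*\le CNK^{\eta_+},
$$
with $c,C>0$ independent of $N$ and $\delta$.

Several bounds need only an average fit. Draw $z$ from any distribution on inputs of length $L\ge N$. Let $T$ be an independent uniform $t$-subset of $[L]$, let $z_T$ be the corresponding subsequence, and put
$$
\rho_t=\mathbb E\,|f(z_T)-g(z_T)|.
$$
For i.i.d. tokens, this is the ordinary risk at length $t$. Taking a point mass turns any bound on $\rho_L$ into a worst-case bound.

## 5 Theory

**One reduction behind the laws.** Each proof turns $F=f-g$ into a function of one variable that is small on the training range. With few heads, that function is a polynomial. With many heads it is holomorphic in a sector, and the opening of the sector sets the exponent.

For $M\le N$, let
$$
\Gamma_M(N,L)=\max\{|P(L)|:\deg P\le M,\ |P(t)|\le1\text{ for }t=0,\dots,N\}.
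$$

**Theorem 1 (Exact law for $H$ heads).** *If $2H\le N\le L$ and $f,g\in\mathcal A_H$, then*
$$
\rho_L\le\Gamma_{2H}(N,L)\max_{t\le N}\rho_t,\qquad (L/N)^{2H}\le\Gamma_{2H}(N,L)\le(11L/N)^{2H}.
$$
*The constant $\Gamma_{2H}(N,L)$ is optimal on every vocabulary. If $N<2H$, some $f,g\in\mathcal A_H$ agree exactly up to $N$ and differ at every greater length.*

*Proof.* Put $M=2H$. For fixed $z$, let $Q(T)$ be the product of the denominators of all heads of $f$ and $g$ on $z_T$. Then $F(z_T)Q(T)$ has degree at most $M$ in the indicator variables of $T$. A monomial in $k$ distinct variables has mean $\binom tk/\binom Lk$ over $t$-subsets. Hence
$$
P(t)=\mathbb E\big[\operatorname{sgn}F(z)\cdot F(z_T)\,Q(T)/Q([L])\big]
$$
is a polynomial of degree at most $M$. Since $0<Q(T)\le Q([L])$, we have $|P(t)|\le\rho_t$. Also $P(L)=\rho_L$. This proves the first inequality.

The polynomial $(t/N)^M$ gives the lower bound on $\Gamma_M$. For the upper bound, interpolate at $0,h,\dots,Mh$, where $h=\lfloor N/M\rfloor\ge N/(2M)$:
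$$
\Gamma_M\le\sum_{l=0}^M\frac{(L/h)^M}{l!\,(M-l)!}=\frac{(2L/h)^M}{M!}\le(4eL/N)^M .
$$

For optimality, take any $P$ of degree at most $M$ and distinct $w_1,\dots,w_M>0$. Partial fractions give
$$
\frac{P(t)}{\prod_h(1+tw_h)}=c_0+\sum_hc_h\frac{tw_h}{1+tw_h}.
$$
A positive multiple of this function is a difference of two members of $\mathcal A_H$ that treat all tokens alike. Letting all $w_h\to0$ shows that $\Gamma_M$ is optimal. If $N<M$, take $P(t)=\prod_{i=0}^N(t-i)$. ∎

This bound deteriorates as heads are added. Two lemmas remove the dependence on $H$. For $0\le b<1$ and $0<\gamma\le1$, define the sector
$$
S(b,\gamma)=\{b+re^{i\phi}:r\ge0,\ |\phi|\le\pi\gamma/2\}.
$$

**Lemma 1 (Continuation in a sector).** *Let $\Phi$ be continuous on $S(b,\gamma)$, holomorphic inside, and bounded by $B$. Suppose $|\Phi|\le Be^{-k}$ on $[R,\infty)$, where $R\ge1$ and $k\ge0$. Then*
$$
|\Phi(1)|\le B\exp\Big(-\frac{2k}\pi\Big(\frac{1-b}R\Big)^{1/\gamma}\Big).
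$$

*Proof.* On the strip $0\le\operatorname{Re}\tau\le\pi/2$ we have $\operatorname{Re}\sin\tau\ge0$, so $\Psi(\tau)=\Phi(b+R(\sin\tau)^\gamma)$ is bounded by $B$. On the right edge, $\sin\tau$ is real and at least $1$, so $|\Psi|\le Be^{-k}$. Hadamard's three-lines theorem gives $|\Psi(\tau)|\le Be^{-2k\tau/\pi}$ for $\tau\in[0,\pi/2]$. Choose $\sin\tau=((1-b)/R)^{1/\gamma}$ and use $\tau\ge\sin\tau$. ∎

For complex $p$, write $\mathbb E_p\,\varphi(T)=\sum_{T\subseteq[L]}p^{|T|}(1-p)^{L-|T|}\varphi(T)$. For $p\in[0,1]$, this is the expectation when each token is kept independently with probability $p$.

**Lemma 2 (Deleting tokens at a complex rate).** *Let $f_1,\dots,f_n\in\mathcal A_\infty$, and let $\ell_1,\dots,\ell_n$ be complex affine functions bounded by $1$ on $[-1,1]$. If $|1-p|<1$, then for every $z$,*
$$
\Big|\mathbb E_p\prod_{i=1}^n\ell_i(f_i(z_T))\Big|\le\kappa(p)^n,\qquad \kappa(p)=\frac{|p|}{1-|1-p|}.
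$$

*Proof.* Each $f_i$ is a convex combination of heads with values in $[-1,1]$. For one head, give position $j$ an independent exponential clock of rate $w(z_j)$, and give $*$ a clock of rate $1$. For every $T$, the first clock in $T\cup\{*\}$ has the softmax distribution.

Thus $f_i(z_T)$ is an average of *scans*, with weights independent of $T$. A scan follows a fixed order and returns the value of the first element of $T\cup\{*\}$. Since the $\ell_i$ are affine, it suffices to bound a product of $n$ scans whose outputs have modulus at most $1$.

Compute this product by a decision tree that runs the scans in turn and never tests a position twice. In $\mathbb E_p$, a leaf has weight $p^{\#\text{present}}(1-p)^{\#\text{absent}}$. From any node, the next scan has some number $k$ of untested positions before it reaches $*$ or a position known to be present. With $q=|1-p|$, the absolute weights of its branches sum to
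$$
|p|(1+q+\dots+q^{k-1})+q^k=\kappa(p)(1-q^k)+q^k\le\kappa(p),
$$
because $\kappa(p)\ge1$. By induction, the leaves have total absolute weight at most $\kappa(p)^n$. ∎

The scores determine only the distribution of the scan orders. This is why they disappear from the bound.

**Theorem 2 (Quadratic law).** *If $f,g\in\mathcal A_\infty$ and $\rho_t\le\delta$ for all $t\le N$, then*
$$
\rho_L\le12\exp\Big(-\frac{KN}{38L}\Big).
$$
*On an infinite vocabulary, $L^*(\mathcal A_\infty)=\Theta(NK)$, with constants depending only on $\varepsilon$.*

*Proof.* The polynomial $G(p)=\mathbb E_z[\operatorname{sgn}F(z)\,\mathbb E_pF(z_T)]$ has $G(1)=\rho_L$. For $0\le p\le N/(8L)$,
$$
\Pr(|T|\ge N)\le(eLp/N)^N\le e^{-N}.
$$
Given its size, $T$ is uniform. Since $|F|\le2$, it follows that
$$
|G(p)|\le\delta+2e^{-N}\le3e^{-K}\qquad(0\le p\le N/(8L)). \tag{2}
$$
For $\operatorname{Re}\zeta>1/2$ we have $|1-1/\zeta|<1$ and
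$$
\kappa(1/\zeta)=\frac{1}{|\zeta|-|\zeta-1|}=\frac{|\zeta|+|\zeta-1|}{2\operatorname{Re}\zeta-1}. \tag{3}
$$
On $\operatorname{Re}\zeta\ge2/3$ this is at most $6|\zeta|$. By Lemma 2, $\Phi(\zeta)=G(1/\zeta)/\zeta$ is bounded there by $12$. Apply Lemma 1 with $b=2/3$, $\gamma=1$, $k=K$ and $R=8L/N$, and note that $12\pi<38$.

The resulting bound is at most $\varepsilon$ when $L\le NK/(38\ln(12/\varepsilon))$. Appendix A.2 gives a pair that fails by length $7NK$. ∎

On a finite vocabulary, tokens must repeat. We can then interpolate in their counts, which doubles the exponent.

**Theorem 3 (Cubic law, with all head counts).** *Let $|\mathcal Z|=V<\infty$. If $f,g\in\mathcal A_\infty$ are $\delta$-close up to $N$, then at every length $L\ge N$,*
$$
|f-g|\le C\exp\big(-cK\sqrt{N/L}\big),
$$
*where $c,C>0$ depend only on $V$. Moreover, for every $H\in\{1,2,\dots,\infty\}$,*
$$
L^*(\mathcal A_H)=
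\begin{cases}
\Theta(NK^2),&2H>N,\\[2pt]
\Theta\big(N\min\{H,\Lambda\}^2\,\delta^{-1/(2H)}\big),&2H\le N,
\end{cases}
$$
*with constants depending only on $V$ and $\varepsilon$.*

*Proof sketch (full proof in A.3 and A.4).* Along a ray $t^0+st^1$ of count vectors, a head is rational in $s$ with its pole on the negative axis. Substituting $s=\zeta^{-2}$ gives a half-plane, and Lemma 1 applies with $R$ of order $\sqrt{L/N}$. The matching examples extend the two-head cancellation of §1.

For an exact fit, the horizon is therefore infinite when $2H\le N$. It drops to order $N^3$ as soon as $2H>N$, and further heads do not change that order.

**Theorem 4 (Analytic readouts).** *Let $f,g\in\mathcal B_{\lambda,d}$ and $L\ge N$.*

*(a) Suppose $|\mathcal Z|=V<\infty$ and $f,g$ are $\delta$-close up to $N$. Then at length $L$,*
$$
|f-g|\le C\exp\big(-cK(N/L)^{1/(2\gamma_\lambda)}\big),
$$
*with $c,C$ depending only on $V$ and $\lambda$. The class has exponent exactly $2\gamma_\lambda$.*

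*(b) On any vocabulary, suppose $\rho_t\le\delta$ for all $t\le N$. Then for each $0<\gamma<\gamma_\lambda$,*
$$
\rho_L\le C\exp\big(-cK(N/L)^{1/\gamma}\big),
$$
*with $c,C$ depending only on $\lambda,\gamma,d$.*

*Proof sketch (full proof in A.3, A.5 and A.6).* The readout restricts the half-plane to a sector of opening $\pi\gamma_\lambda$. For sharpness, Cauchy's formula writes bounded, decaying functions on any wider sector as averages of readouts of single heads.

**Corollary 1 (GELU versus ReLU).** *Fix $W>0$ and let $\sigma(u)=\mathrm{GELU}(Wu)/W$, with the exact Gaussian GELU. Then $\mathcal M(\sigma)$ has exponent $2$ on finite vocabularies and exponent $1$ on infinite ones. In contrast, $L^*(\mathcal M(\mathrm{ReLU}))<2N$, even for $\delta=0$.*

*Proof.* The function $\sigma$ is entire, so $\mathcal M(\sigma)\subseteq C_\lambda\mathcal B_{\lambda,1}$ for every $\lambda$ and some $C_\lambda\ge1$. Apply Theorem 4 and let $\lambda\to\infty$, so that $\gamma_\lambda\to1$. Conversely, $\sigma(u)-\sigma(-u)=u$, so the class contains $\frac12\mathcal A_\infty$. The examples for Theorems 2 and 3 then apply for $\varepsilon\le1/64$.

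For ReLU, take one head with $w=1/N$, $v(*)=-1/2$ and context value $1/2$. At length $t$ it outputs $(t-N)/(2(t+N))$. Its ReLU vanishes for $t\le N$ and equals $1/6$ at $t=2N$. Compare it with the zero model. ∎

## 6 Where the Guarantee Ends

The following examples use two letters $a,b$. The output value is $1$ on $a$ and $0$ on $b$ and $*$. In (ii) and (iii), an input of length $m$ occupies distances $1,\dots,m$ from the query, so (S3) fails.

**Proposition 1 (Depth and consecutive positions).** *Let $\delta>0$.*

*(i) Two attention layers without positional encoding have horizon $N$.*

*(ii) One rotary head with a frequency $0<\theta<\pi/(2N+2)$ has horizon $N$.*

*(iii) One ALiBi head with a fixed slope $\mu>0$ has horizon $N+O_\mu(\Lambda)$.*

*Proof.* (i) The first layer attends uniformly and computes the fraction $u$ of $a$'s among all tokens, including $*$. The second scores $a$ by $\beta(u-\tau)$ and all other tokens by $0$. Let $f$ use $\tau\in(\frac1{N+2},\frac1{N+1})$ and let $g$ use $\tau=0$. As $\beta\to\infty$, both tend uniformly to the indicator that $a$ occurs, on lengths at most $N$. At length $N+1$ with one $a$, $f\to0$ and $g\to1$.

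(ii) Score $a$ at distance $j$ by $\beta\cos(j\theta)$, score $b$ by $0$, and score $*$ by $\beta\tau$. Let $f$ use $\cos((N+1)\theta)<\tau<\cos(N\theta)$ and let $g$ use $\tau=0$. The same limits hold, with the single $a$ at distance $N+1$.

(iii) Give $a$ weight $Je^{-\mu j}$ and $b$ weight $e^{-\mu j}$. The tokens of value zero have total weight in $[1,Z]$, where $Z=(1-e^{-\mu})^{-1}$. Let $f$ use $J=Ze^{\mu N}/\delta$ and let $g$ use a much larger $J$. Up to length $N$, both outputs are $0$ or both lie in $[1-\delta,1]$. With a single $a$ at distance $N+\lceil\mu^{-1}\ln(Z/\delta)\rceil$, we have $f\le1/2$ and $g\ge3/4$. ∎

## 7 Limitations

1. **Worst case and realizability.** The target must lie in the model class, and training must cover every length up to $N$. A particular trained model may extrapolate beyond the horizon. We report no experiments.
2. **Constants.** Only Theorem 1 has optimal constants. The other bounds give orders of growth and are informative only for large $K$. The finite-vocabulary constants deteriorate exponentially with $V$.
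3. **Architecture.** Length-dependent temperatures violate (S3). Proposition 1 uses large scores and does not contradict guarantees for deep models with bounded scores.
4. **Remaining cases.** On infinite vocabularies, we do not determine the joint dependence on a growing $H$, or the exact exponent for finite $\lambda$. The matching example in Theorem 2 uses exponentially many heads.

## 8 Conclusion

One-layer transformers have a guaranteed range of extrapolation that does not depend on their attention scores. With few heads it grows as a power of $1/\delta$. With many heads it grows as a power of $\ln(1/\delta)$, until it saturates at $N^2$ or $N^3$ according to the vocabulary. The analyticity of the readout determines how much of this range survives.

## References

- Ahuja, K., and Mansouri, A. (2024). On provable length and compositional generalization. arXiv:2402.04875.
- Anil, C., et al. (2022). Exploring length generalization in large language models. *NeurIPS*.
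- Borwein, P., Erdélyi, T., and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79.
- Chen, T., Ma, T., and Li, Z. (2025). Non-asymptotic length generalization. *ICML*.
- Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *NeurIPS*.
- De, A., O'Donnell, R., and Servedio, R. (2020). Sharp bounds for population recovery. *Theory of Computing* 16.
- Golowich, N., Jelassi, S., Brandfonbrener, D., Kakade, S., and Malach, E. (2025). The role of sparsity for length generalization in transformers. arXiv:2502.16792.
- Henry, M., Rizvi-Martel, M., and Hahn, M. (2026). Quantitative generalization bounds for multi-layer transformers: a few long strings can beat many short ones. arXiv:2610.35715.
- Huang, X., et al. (2025). A formal framework for understanding length generalization in transformers. *ICLR*.
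- Izzo, Z., Nichani, E., and Lee, J. D. (2025). Quantitative bounds for length generalization in transformers. arXiv:2510.27015.
- Kazemnejad, A., et al. (2023). The impact of positional encoding on length generalization in transformers. *NeurIPS*.
- Kim, S., and Kim, I. (2026). Provably learning multi-head attention with queries. arXiv:2608.03294.
- Linial, N., and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.
- Minsky, M., and Papert, S. (1969). *Perceptrons*. MIT Press.
- Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Ruoss, A., et al. (2023). Randomized positional encodings boost length generalization of transformers. *ACL*.
- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
- *Testing rates for rotary transformers* (2027). arXiv:2612.44736.
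- Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60.
- Yang, A., Bergsträßer, P., Zetzsche, G., Chiang, D., and Lin, A. W. (2026). Length generalization bounds for transformers. arXiv:2603.02238.
- Zhou, Y., et al. (2024). Transformers can achieve length generalization but not robustly. arXiv:2402.09371.

## A Full Proofs

### A.1 Interpolation weights

For $M\ge2$, take the $M$ nodes $X=\{2\}\cup\{h^2:1\le h<M\}$ and put
$$
a_x=\prod_{y\in X\setminus\{x\}}\frac y{y-x}.
$$
These are the Lagrange weights for evaluation at $0$. Thus $\sum_xa_xP(x)=P(0)$ whenever $\deg P<M$.

**Lemma 3.** *We have $\prod_xx\le(M!)^2$, $\sum_x1/x<2.15$, and $\sum_x|a_x|e^{x/(2M)}\le16$.*

*Proof.* The product is $2((M-1)!)^2$, and the first sum is below $1/2+\pi^2/6$. With $k=M-1$,
$$
|a_{h^2}|=\frac4{|h^2-2|}\cdot\frac{(k!)^2}{(k-h)!\,(k+h)!}
=\frac4{|h^2-2|}\prod_{i=1}^h\Big(1-\frac h{k+i}\Big)
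\le\frac{4e^{-h^2/(2k)}}{|h^2-2|}.
$$
Since $h^2-2\ge h(h-1)$ for $h\ge2$, the squares contribute at most $8$. Euler's sine product gives $|a_2|\le\pi\sqrt2/|\sin(\pi\sqrt2)|<4.7$. The node $2$ therefore contributes at most $4.7\sqrt e<8$. ∎

### A.2 Theorem 2: the matching example

Let $M=\min\{N+1,\lceil\Lambda\rceil\}\le2K$ and $L=N+3MN\le7NK$. Note that $\max X\le M^2\le L-N$.

Fix a set $\mathcal Z_0$ of $L$ tokens. For $U\subseteq\mathcal Z_0$, let $A_U$ have weight $e^\beta$ and value $1$ on $U$, and weight $1$ and value $0$ elsewhere. Define
$$
F=\sum_{x\in X}a_x\,\mathbb E_{|U|=x}A_U .
$$
Then $F/16\in\mathcal A_\infty$. As $\beta\to\infty$, $A_U(z)$ tends to the indicator that $z$ meets $U$, uniformly on lengths at most $L$. On the input listing all of $\mathcal Z_0$, we get $F\to\sum_xa_x=1$.

Now let $z$ have length at most $N$.

*Case $M=N+1$.* The value $A_U(z)$ depends on at most $N$ membership bits of $U$. Its mean over $|U|=x$ is thus a polynomial in $x$ of degree at most $N$, and it vanishes at $0$. Hence $F(z)=0$ for every $\beta$.

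*Case $M=\lceil\Lambda\rceil\le N$.* Suppose $z$ contains $t$ distinct tokens of $\mathcal Z_0$. A uniform $x$-set misses them with probability
$$
\varphi(x)=\prod_{i=0}^{t-1}\Big(1-\frac x{L-i}\Big).
$$
So $F(z)\to\varphi(0)-\sum_xa_x\varphi(x)$. On $[0,\max X]$ every factor lies in $[0,1]$, which gives $|\varphi^{(M)}|\le(N/(L-N))^M=(3M)^{-M}$. By the Lagrange remainder formula, the limit has modulus at most
$$
\frac{(M!)^2}{M!}(3M)^{-M}\le3^{-M}<\delta .
$$

In both cases, for large $\beta$, the models $F/16$ and $0$ are $\delta$-close up to $N$ and differ by more than $1/32$ at length $L$. ∎

### A.3 Theorems 3 and 4(a): the error bounds

Set $\gamma=1$ for $\mathcal A_\infty$ and $\gamma=\gamma_\lambda$ for $\mathcal B_{\lambda,d}$. Formula (1) depends only on token counts, so it defines $F=f-g$ on $[0,\infty)^V$.

*Step 1: continuation along rays.* Let $t^0,t^1\in[0,\infty)^V$. Along $t^0+st^1$, a head with values in $[-1,1]$ has the form
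$$
\frac{v_0+sxv_1}{1+sx},\qquad x\ge0,\quad v_0,v_1\in[-1,1].
$$
For $s=\zeta^{-2}$ with $\operatorname{Re}\zeta>0$,
$$
|1+sx|=\frac{|\zeta+x/\zeta|}{|\zeta|}\ge\frac{\operatorname{Re}\zeta}{|\zeta|}(1+|s|x).
$$
Thus the value of a layer in $\mathcal A_\infty$ is a combination of points of $[-1,1]$, with complex coefficients that sum to $1$ and have total modulus at most $\kappa=|\zeta|/\operatorname{Re}\zeta$. Any such value $u$ satisfies $|u|\le\kappa$ and $|1+u|+|1-u|\le2\kappa$. Consequently:

- For $\mathcal A_\infty$, the function $\Phi(\zeta)=F(t^0+\zeta^{-2}t^1)/\zeta$ is holomorphic and bounded by $4$ on $S(1/2,1)$.
- For $\mathcal B_{\lambda,d}$, all layer values lie in $E_\lambda$ when $|\arg\zeta|\le\pi\gamma/2$. So $\Phi(\zeta)=F(t^0+\zeta^{-2}t^1)$ is holomorphic and bounded by $2$ on $S(1/2,\gamma)$.

Let $\psi=\min\{\pi\gamma,\pi/2\}$. Along a coordinate ray, the same estimate shows that $F$ is holomorphic and bounded by $4$ for $|\arg t_j|<\psi$, when the other counts are nonnegative reals. Cauchy's estimate gives, for $t_j\ge n>0$,
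$$
|\partial_j^rF|\le4\big(r/(n\sin\psi)\big)^r. \tag{4}
$$

*Step 2: from integer to real counts.* Put
$$
n=\Big\lfloor\frac N{3V}\Big\rfloor,\qquad c_1=\frac{\sin\psi}{6eV2^V},\qquad r=\lfloor c_1K\rfloor .
$$
If $r=0$, then $K$ is bounded and the claim follows by enlarging $C$. Otherwise $N\ge3V$ and $n\ge N/(6V)$. It follows that
$$
r\le n,\qquad r(V+1)\le K,\qquad 2^Vr/(n\sin\psi)\le1/e .
$$

For $\tau\in[n,2n]$, interpolate coordinate $j$ at the integers $\lfloor\tau\rfloor,\dots,\lfloor\tau\rfloor+r-1$. In Newton's form, this is the operator
$$
I_j=\sum_{k<r}\binom{\tau-\lfloor\tau\rfloor}{k}\Delta^k,
$$
where $\Delta$ is the forward difference at $\lfloor\tau\rfloor$. The binomial coefficients have modulus at most $1$. So $I_j$ has norm at most $2^r$, and its remainder is at most the right side of (4).

Consider a count vector whose coordinates are either integers in $[0,n]$ or reals in $[n,2n]$. Interpolate the latter coordinates one at a time. Every resulting node is an input of length at most $3Vn\le N$. Telescoping the remainders gives
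$$
|F|\le2^{rV}\delta+4V2^{rV}\big(r/(n\sin\psi)\big)^r\le5Ve^{-r}. \tag{5}
$$

*Step 3: extrapolation.* Let $t$ be the count vector of an input of length $L$. Take $t^0_j=\min\{t_j,n\}$ and $t^1=t-t^0$. For $0\le s\le n/L$, bound (5) applies to $t^0+st^1$. Now apply Lemma 1 with $B=5V$, $b=1/2$, $R=\sqrt{L/n}$ and $k=r\ge c_1K/2$. We obtain
$$
|F(t)|=|\Phi(1)|\le C\exp\big(-cK(N/L)^{1/(2\gamma)}\big).
$$
Together with $L^*\ge N$, this gives $L^*=\Omega(NK^{2\gamma})$. ∎

### A.4 Theorem 3: the horizon

*Upper bounds.* Treat all tokens alike, and let $t$ denote the length. For $Y>0$,
$$
F(t)=\prod_{x\in X}\frac{tx}{tx+Y}=\sum_{x\in X}a_x\frac{tx}{tx+Y}.
$$
The two sides agree because they have the same poles and residues, are bounded at infinity, and vanish at $0$. So $F$ is a layer with $M$ heads and norm at most $16$. If $M\le2H$, then $F/16$ is a difference of two members of $\mathcal A_H$.

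For $\delta>0$, take $Y=NM^2\delta^{-1/M}$. For $t\le N$, Lemma 3 gives $0\le F(t)\le(NM^2/Y)^M=\delta$. At $L=\lceil5Y\rceil$ it gives $F(L)\ge1-2.15/5=0.57$. Hence
$$
L^*(\mathcal A_H)\le5NM^2\delta^{-1/M}\qquad(2\le M\le2H). \tag{6}
$$

If $2H>N$, we can also take $M=N+1$, $Y=NM^2$ and
$$
F_0(t)=F(t)\prod_{i=0}^N\Big(1-\frac it\Big)=\frac{\prod_{i=0}^N(t-i)}{\prod_x(t+Y/x)} .
$$
This function vanishes at $0,\dots,N$. In its expansion, $a_x$ is multiplied by $\prod_i(1+ix/Y)\le e^{x/(2M)}$, so its norm is still at most $16$. At $L=\lceil5Y\rceil$,
$$
F_0(L)\ge0.57-\frac{NM}{2L}\ge0.52 .
$$
Hence $L^*(\mathcal A_H)\le5N(N+1)^2$.

When $2H>N$, use this last bound if $\Lambda>N$, and use (6) with $M=\lceil\Lambda\rceil$ otherwise. When $2H\le N$ and $\delta>0$, use (6) with $M=\min\{2H,\lceil\Lambda\rceil\}$. These are the claimed upper bounds.

*Lower bounds.* A.3 gives $\Omega(NK^2)$ for every $H$. Suppose $M=2H\le N$. If $\delta=0$, Theorem 1 gives $L^*=\infty$. Otherwise put
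$$
N'=\big\lfloor\varepsilon N\delta^{-1/M}/(11e)\big\rfloor .
$$
If $N'<N$, then $\delta^{-1/M}<11e/\varepsilon$. The bound $\Omega(NK^2)$ then suffices, since $K\ge\min\{H,\Lambda\}$.

If $N'\ge N$, Theorem 1 shows that the two models are $(\varepsilon/e)^M$-close up to $N'$. Apply A.3 with this length and error. The new value of $K$ is at least $M$, so
$$
L^*=\Omega(N'M^2)=\Omega\big(NH^2\delta^{-1/(2H)}\big).\qquad∎
$$

### A.5 Theorem 4(b)

Let $\chi=\cos(\pi\gamma/2)$, so that $\kappa_0=1/\chi<\lambda$, and put $b=(1+\chi)/2$. For $\zeta=b+re^{i\phi}\in S(b,\gamma)$,
$$
|\zeta|+|\zeta-1|\le1+2r,\qquad 2\operatorname{Re}\zeta-1\ge\chi(1+2r).
$$
By (3), $\kappa(1/\zeta)\le\kappa_0$ throughout the sector.

For $u\in\partial E_\lambda$, define
$$
\ell_u(x)=\frac{|1+u|}{1+u}\cdot\frac{1+x}2+\frac{|1-u|}{1-u}\cdot\frac{1-x}2 .
$$
Then $|\ell_u|\le1$ on $[-1,1]$ and $\ell_u(u)=\lambda$. Its slope $c_u$ has modulus at most $1$. For $x\in[-1,1]$,
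$$
\frac1{u-x}=\frac{c_u}{\lambda-\ell_u(x)}=c_u\sum_{n\ge0}\frac{\ell_u(x)^n}{\lambda^{n+1}} .
$$
Multiplying $d$ such series and applying Lemma 2 term by term gives
$$
\Big|\mathbb E_{1/\zeta}\prod_{k=1}^d\frac1{u_k-f_k(z_T)}\Big|\le(\lambda-\kappa_0)^{-d}.
$$
The curve $\partial E_\lambda$ has length at most $2\pi\lambda$. Cauchy's formula in each variable therefore yields
$$
\big|\mathbb E_{1/\zeta}\,\sigma(f_1(z_T),\dots,f_d(z_T))\big|\le B_0:=\Big(\frac\lambda{\lambda-\kappa_0}\Big)^d .
$$
Define $G$ as in the proof of Theorem 2. Then $|G(1/\zeta)|\le2B_0$ on the sector, and (2) still holds because $|F|\le2$. Apply Lemma 1 with $B=3B_0$, $k=K$ and $R=8L/N$. ∎

### A.6 Theorem 4(a): sharpness of the exponent

Fix $\gamma_+\in(\gamma_\lambda,1)$. Put
$$
\theta=\pi\gamma_+,\qquad \nu=\frac1{2\gamma_+},\qquad L=\big\lceil N(4K)^{2\gamma_+}\big\rceil,
$$
so that $(N/L)^\nu\le1/(4K)$. On $\Omega=\{s\ne0:|\arg s|\le\theta\}$, define
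$$
\Phi(s)=\frac{sJ(s)}{(1+s)^2},\qquad
J(s)=
\begin{cases}
\exp(-s^{-\nu}),&\Lambda\le N,\\[4pt]
\displaystyle\prod_{i=1}^N\frac{s^\nu-(i/L)^\nu}{s^\nu+(i/L)^\nu},&\Lambda>N,
\end{cases}
$$
and set $\Phi(0)=0$. Since $\operatorname{Re}s^{\pm\nu}\ge0$ on $\Omega$, we have $|J|\le1$ there.

In the first case, $|\Phi(t/L)|\le e^{-4K}\le\delta$ for $t=0,\dots,N$, and $J(1)=1/e$. In the second, $\Phi(t/L)=0$ for these $t$, and $J(1)\ge1-2N(N/L)^\nu\ge1/2$. In both cases $\Phi(1)\ge1/(4e)$.

It remains to realize a fixed multiple of $\Phi(t/L)$ in the class. For $s>0$, Cauchy's formula gives
$$
\Phi(s)=\frac1{2\pi i}\int_{\partial\Omega}\frac{\Phi(y)}y\cdot\frac{dy}{1-s/y}. \tag{7}
$$
The arcs at $0$ and $\infty$ contribute nothing, because $|\Phi(y)/y|\le|1+y|^{-2}$. The same bound shows that $|\Phi(y)/y|\,|dy|$ has total mass bounded in terms of $\theta$ alone. By dominated convergence, (7) also holds at $s=0$.

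Write $y=re^{\pm i\theta}$ and $s=t/L$. The head with $w=1/(rL)$, $v(*)=1$ and context value $-1$ outputs $u=(1-s/r)/(1+s/r)$. In terms of $u$,
$$
\frac1{1-s/y}=\frac{1+u}{(1+u)-e^{\mp i\theta}(1-u)} .
$$
The only pole is at $u=\mp i\tan(\theta/2)$. It lies outside $E_\lambda$, since there $|1+u|+|1-u|=2/\cos(\theta/2)>2\lambda$. Both rational functions are thus bounded on $E_\lambda$ by a constant depending on $\theta$ and $\lambda$, and they are complex conjugates for real $u$.

Taking real parts in (7), we find that $c\,\Phi(t/L)$ is an average of $\lambda$-analytic readouts of single heads, for some $c=c(\theta,\lambda)\in(0,1]$. On the finitely many lengths $0,\dots,L$, this average equals a finite convex combination, by Carathéodory's theorem.

That combination lies in $\mathcal B_{\lambda,d}$. It is $\delta$-close to zero up to $N$ and is at least $c/(4e)$ at length $L$. So $L^*=O(NK^{2\gamma_+})$ for every $\varepsilon<c/(4e)$. Since $\gamma_+$ can be taken arbitrarily close to $\gamma_\lambda$, this and A.3 show that the exponent is $2\gamma_\lambda$. ∎
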